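# THE EXACT RATE FOR CONTRACTIONS IN HILBERT SPACE WITH NONVANISHING FUNCTIONAL ERRORS, AND HYBRID STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $q$-contraction of a real Hilbert space with fixed point $p$. Suppose that an evaluation of $T$ at $x$ returns an arbitrary point $z$ with $\|z-Tx\|^2\le\sigma^2\|z-x\|^2+\varepsilon^2\|x-p\|^2$, where $q,\sigma\in(0,1)$ and $0\le\varepsilon<1-q$ are known. We construct an iteration whose error is $O(\rho^n)$, where $\rho<1$ is the pseudo-hyperbolic distance between $0$ and $1$ in an explicit convex oval. In infinite dimension, no deterministic method can guarantee to reduce the initial error by a factor smaller than $\rho^n$ in $n$ evaluations. For $\varepsilon=0$ we express $\rho$ through elliptic integrals. In uniformly smooth Banach spaces we give a different and much slower method, built from hybrid steepest-descent steps. When $I-F$ is a contraction, it converges strongly to the solution of $VI^*(F,C)$ even if every step is wrong by a fixed fraction $\sigma<1$ of its length.

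MSC(2020): Primary: 47H09; Secondary: 47J20, 47J26, 30C20.

Keywords: Fixed point, functional error, optimal rate, conformal mapping, hybrid steepest-descent method, variational inequality.

## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, let $T:X\to X$ be nonexpansive with $C=Fix(T)\neq\emptyset$, and let $F:X\to X$. The variational inequality $VI^*(F,C)$ asks for $x^*\in C$ such that

$$\langle Fx^*,J(x-x^*)\rangle\ge0,\qquad\forall x\in C.$$

Yamada [19] solved it in Hilbert spaces by applying the mappings

$$T_\lambda=(I-\lambda F)T\tag{1.1}$$

with parameters $\lambda=\lambda_n\to0$. Xu and Kim [18] weakened his conditions on $\{\lambda_n\}$. Ceng, Ansari and Yao [1] treated Banach spaces, under assumptions which make $I-F$, and hence each $T_\lambda$ with $0<\lambda<1$, a contraction.

Saeidi and Haydari [12] allowed errors. In their schemes $Tx_n$ is replaced by $\alpha_nTx_n+(1-\alpha_n)y_n$. Here $\{y_n\}$ is either a bounded sequence (a sequential error) or $y_n=S_nx_n$ (a functional error), where $\|S_nx-p\|\le l\|x-p\|$ for some $p\in C$, as for the mappings admitting a center of [4]. Their theorems require $(1-\alpha_n)/\lambda_n\to0$, so the accuracy of the evaluations has to improve without limit.

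What can be achieved when the relative size of the errors does not decrease at all? Since each $T_\lambda$ is a contraction, this is first of all a question about Banach's contraction principle. So let $T$ be a $q$-contraction of a real Hilbert space $H$ with fixed point $p$, and fix

$$0<q<1,\qquad0<\sigma<1,\qquad0\le\varepsilon<1-q.\tag{1.2}$$

We suppose that an evaluation at $x$ returns some point $z$, called an *answer*, of which we know only that

$$\|z-Tx\|^2\le\sigma^2\|z-x\|^2+\varepsilon^2\|x-p\|^2.\tag{1.3}$$

The last term covers functional errors with center $p$ and a constant weight $1-\alpha\le\varepsilon/(l+q)$. The term before it is Rockafellar's relative error criterion [11], with a constant tolerance in place of his summable ones. If $q^2+\sigma^2\ge1$, then every relaxed Picard iteration can fail under (1.3), and the usual hybrid steepest-descent method can fail for every $\sigma>0$ (Example 4.5).

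In this paper we find the best possible rate under (1.3), for all parameters in (1.2). Consider the convex oval

$$D=\Big\{s\in\mathbb C:\ q|s|+\big(\sigma^2|s-1|^2+\varepsilon^2|s|^2\big)^{1/2}<1\Big\},$$

which contains $0$ and $1$. Let $\chi$ be the conformal mapping of the unit disc onto $D$ with $\chi(0)=0$ and $\chi'(0)>0$. Put

$$\rho=\chi^{-1}(1)\in(0,1),\qquad\chi(\rho t)=\sum_{k=1}^\infty c_kt^k.$$

Given $x_0\in H$, and writing $z_n$ for the answer at $x_n$, define

$$x_n=x_0+\sum_{k=1}^nc_k(z_{n-k}-x_0),\qquad n\ge1.\tag{1.4}$$

Our main results are the following.

**(a)** For every $q$-contraction and all answers satisfying (1.3), the sequence (1.4) satisfies $\|x_n-p\|\le M\rho^n\|x_0-p\|$, where $M$ depends only on $q,\sigma,\varepsilon$ (Theorem 3.3).

**(b)** If $H$ is infinite-dimensional, every deterministic method using $N$ evaluations has error at least $\rho^N\|x_0-p\|$ on some instance (Theorem 4.1).

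For $\varepsilon=0$, the number $\rho$ is symmetric in $q$ and $\sigma$ and is given by elliptic integrals (Proposition 4.2). The instances in (b) are affine, so nonlinearity of $T$ and adversarial choice of the errors cost only a constant factor.

The proof of (a) relies on Parseval's identity. By a different argument, we show that every tolerance $\sigma<1$ in Rockafellar's criterion can also be handled in each uniformly smooth Banach space (Theorem 5.1). When $I-F$ is a contraction, this gives a multistage method that converges strongly to the solution of $VI^*(F,C)$ with a constant tolerance, in addition to errors of the size allowed in [12] (Theorem 5.2). That method needs very many evaluations, and we do not determine the optimal rate outside Hilbert spaces.

We now describe the closest earlier work. For exact evaluations, the optimal complexity of reducing the fixed point residual was found by Park and Ryu [10]. Solodov and Svaiter [13] allow a constant tolerance in the proximal point method, but they use an exact point of the graph of the operator. Gradient methods with relative errors are analyzed in [6, 8, 16], and Vasin and Gasnikov [15] obtain lower bounds for them by potential theory. We know of no earlier determination of the exact rate under (1.3).

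Several of our tools are classical. Iterations derived from conformal mappings are standard for linear systems [2], and hyperbolic distances measure robustness in linear control [5]. Lemma 3.2 is an exponentially weighted multiplier inequality of Zames–Falb type [8, 20]. The rotation argument in Theorem 4.1 follows Nemirovsky [9]. The main new point is Lemma 3.1, which shows that the multiplier dictated by the oval has exactly the signs needed for nonlinear mappings.

## 2. Preliminaries

A *deterministic method* starts at a given point $x_0$ and, after receiving answers $z_0,\dots,z_n$ at $x_0,\dots,x_n$, chooses $x_{n+1}$ as an arbitrary function of these data. It may depend on the parameters of the problem and on the total number of evaluations.

By the triangle inequality, every answer in (1.3) satisfies

$$\|z-p\|\le l\|x-p\|,\qquad l=\frac{q+\sigma+\varepsilon}{1-\sigma}.\tag{2.1}$$

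The domain $D$ is bounded, convex and symmetric about the real axis, and $\overline D\cap\mathbb R=[s_-,s_+]$ with $s_-<0<1<s_+$. The convex function defining $D$ is real-analytic near $\partial D$ and has no critical point there. Thus $\partial D$ is an analytic Jordan curve, and $\chi$ extends conformally to a neighborhood of the closed unit disc. By symmetry, $\chi(\zeta)=\sum_{k\ge1}\chi_k\zeta^k$ has real coefficients, maps $[-1,1]$ increasingly onto $[s_-,s_+]$, and maps the upper half-disc into the upper half-plane. Note that $c_k=\chi_k\rho^k$ and $\sum_kc_k=1$.

On the unit circle $\mathbb T$ define

$$a=q|\chi|,\qquad b=\big(\sigma^2|\chi-1|^2+\varepsilon^2|\chi|^2\big)^{1/2},\qquad L=\frac ba=\frac1{q|\chi|}-1.\tag{2.2}$$

These functions are smooth and strictly positive, and $a+b=1$. Write $L(\zeta)=\sum_{k\in\mathbb Z}\ell_k\zeta^k$. The $\ell_k$ are real and $\ell_{-k}=\ell_k$.

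Let $\ell^2(H)$ be the space of square summable sequences $Y=(Y_n)_{n\ge0}$ in $H$, extended by zero for $n<0$. The function $\widehat Y(\zeta)=\sum_nY_n\zeta^n$ takes values in the complexification of $H$. Writing $\int$ for the mean over $\mathbb T$, we have $\|Y\|^2=\int\|\widehat Y\|^2$. The form

$$\mathcal Q(Y)=\sum_{i,j}\ell_{i-j}\langle Y_i,Y_j\rangle=\int L\|\widehat Y\|^2$$

is the square of an equivalent Hilbert norm on $\ell^2(H)$.

If $X$ is uniformly smooth, then $X$ is reflexive, and $J$ is onto, is uniformly continuous on bounded sets, and is the derivative of $\frac12\|\cdot\|^2$. The next two lemmas are needed only in Sections 5 and 6.

**Lemma 2.1.** *([17, Theorem 4.1]) Let $X$ be uniformly smooth, $T:X\to X$ nonexpansive with $C=Fix(T)\ne\emptyset$, and $f:X\to X$ a contraction. As $t\to0^+$, the solution of $x=tf(x)+(1-t)Tx$ converges strongly to a point $x^*\in C$ such that $\langle x^*-f(x^*),J(x-x^*)\rangle\ge0$ for all $x\in C$.*

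The following is a form of the regret bound for mirror descent; see, e.g., [14].

**Lemma 2.2.** *Let $X$ be uniformly smooth. There is $B\ge1$ with the following property. For every $\eta>0$ there are an integer $m$ and a rule which chooses $w_i\in X$, $\|w_i\|\le B$, as a function of $G_1,\dots,G_{i-1}$, such that*

$$\Big\|\frac1m\sum_{i=1}^mG_i\Big\|\le\frac1m\sum_{i=1}^m\langle w_i,G_i\rangle+\eta$$

*for all $G_1,\dots,G_m\in X^*$ of norm at most $B+1$.*

*Proof.* By Enflo's theorem [3], $X$ has an equivalent uniformly convex norm. Hence $X^*$ has a uniformly smooth norm $|\cdot|$ with $\|f\|\le|f|\le B\|f\|$ for some $B$. Let $J_1:X^*\to X$ be its duality mapping and put $\psi(f)=(1+|f|^2)^{1/2}$. The derivative $\psi'(f)=J_1(f/\psi(f))$ is uniformly continuous on $X^*$, and $\|\psi'(f)\|\le B$. So there is $t>0$ such that

$$\psi(f+tG)\le\psi(f)+t\langle\psi'(f),G\rangle+t\eta/2$$

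for all $f$ and all $\|G\|\le B+1$. Take $w_i=\psi'(t\sum_{j<i}G_j)$. Summation gives

$$t\Big\|\sum_iG_i\Big\|\le\psi\Big(t\sum_iG_i\Big)\le1+t\sum_i\langle w_i,G_i\rangle+mt\eta/2,$$

and any $m\ge2/(t\eta)$ will do. □

## 3. An iterative method with nonvanishing functional errors

Throughout this section (1.2) holds, and $T:H\to H$ is a $q$-contraction with fixed point $p$.

**Lemma 3.1.** *We have $\ell_k<0$ for all $k\ne0$, and $\sum_{k\in\mathbb Z}\ell_k\rho^k=\varepsilon/q$, the series being absolutely convergent.*

*Proof.* We continue $1/|s|$ analytically from $\partial D$ into $D$ minus a slit. Put

$$\kappa=\sigma^2+\varepsilon^2-q^2,\qquad h(s)=1+\sigma^2(s-1),\qquad P(s)=q^2s+(\kappa s-\sigma^2)h(s).$$

On $\overline D$ we have $|h-1|\le\sigma<1$, so $\operatorname{Re}h>0$.

Step 1. For $s\in\partial D$,

$$\Big(\frac{h(s)}{|s|}-q\Big)^2=\frac{P(s)}s\qquad\text{and}\qquad\operatorname{Re}\Big(\frac{h(s)}{|s|}-q\Big)>0.\tag{3.1}$$

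Indeed, let $r=|s|$. Substituting $\bar s=r^2/s$ in $(1-qr)^2=\sigma^2|s-1|^2+\varepsilon^2r^2$ gives

$$h(s)-2qr=(\kappa-\sigma^2/s)r^2.\tag{3.2}$$

Multiplying by $h(s)/r^2$ and adding $q^2$ yields the equality in (3.1). The inequality follows from

$$\operatorname{Re}h(s)\ge1-\sigma^2|s-1|>1-\sigma|s-1|\ge qr.$$

Step 2. The continuation.

By (3.1), $P(s_-)<0<P(s_+)$. Since $P$ is a real polynomial of degree at most two, $P(s)=(s-s_0)P_1(s)$, where $s_-<s_0<s_+$ and $P_1$ is real affine and positive on $[s_-,s_+]$. From

$$P(0)=-\sigma^2(1-\sigma^2)<0,\qquad P(1)=\varepsilon^2\ge0$$

we get $0<s_0\le1$. By convexity and symmetry, $\operatorname{Re}s\in[s_-,s_+]$ for $s\in\overline D$, so $\operatorname{Re}P_1>0$ on $\overline D$. With principal square roots, the function

$$\Gamma(s)=\sqrt{1-s_0/s}\,\sqrt{P_1(s)}$$

is therefore holomorphic near $\overline D\setminus[0,s_0]$. It satisfies $\Gamma^2=P/s$, it is positive on $(s_0,s_+]$, and

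$$\Gamma(s\pm i0)=\pm i\,|P(s)/s|^{1/2},\qquad0<s<s_0.\tag{3.3}$$

On the connected set $\partial D$, the functions $\Gamma$ and $h/|s|-q$ are continuous, nonvanishing square roots of $P/s$ which agree at $s_+$. Hence they coincide. Put $\rho_0=\chi^{-1}(s_0)\in(0,\rho]$. Then

$$\widetilde L(\zeta)=\frac{q+\Gamma(\chi(\zeta))}{q\,h(\chi(\zeta))}-1$$

is holomorphic on the closed unit disc minus $[0,\rho_0]$ and equals $L$ on $\mathbb T$. It is bounded near $\rho_0$ and is $O(|\zeta|^{-1/2})$ near $0$.

Step 3. The coefficients.

Let $k\ge1$. Shrinking $\mathbb T$ onto the slit and using (3.3), we obtain

$$\ell_k=\ell_{-k}=\frac1{2\pi i}\oint_{\mathbb T}\widetilde L(\zeta)\zeta^{k-1}d\zeta=-\frac1\pi\int_0^{\rho_0}\operatorname{Im}\widetilde L(t+i0)\,t^{k-1}dt<0.$$

For $\rho<t<1$, the Laurent expansion reads $\widetilde L(t)=\ell_0+\sum_{k\ge1}\ell_k(t^k+t^{-k})$. Let $t\downarrow\rho$. Since $h(1)=1$ and $P(1)=\varepsilon^2$, the left side tends to $\varepsilon/q$. Monotone convergence on the right completes the proof. □

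For $Y\in\ell^2(H)$, define $\mathcal TY$ by

$$(\mathcal TY)_n=\rho^{-n}\big(T(p+\rho^nY_n)-p\big).$$

Clearly $\|(\mathcal TY)_n\|\le q\|Y_n\|$.

**Lemma 3.2.** *For every $Y\in\ell^2(H)$ we have $\mathcal Q(\mathcal TY)\le q^2\mathcal Q(Y)$.*

*Proof.* The mapping $\mathcal T$ commutes with truncation and $\mathcal Q$ is continuous, so we may assume that $Y$ has finite support. Put $y_n=\rho^nY_n$ for $n\in\mathbb Z$. Expanding the squares and using Lemma 3.1, we find

$$\mathcal Q(Y)=\frac\varepsilon q\sum_i\rho^{-2i}\|y_i\|^2+\frac12\sum_{i\ne j}|\ell_{i-j}|\,\rho^{-i-j}\|y_i-y_j\|^2,$$

where the indices run over $\mathbb Z$. Passing to $\mathcal TY$ replaces $y_i$ by $T(p+y_i)-p$. This multiplies each norm on the right by at most $q$. □

**Theorem 3.3.** *Assume (1.2). There is $M=M(q,\sigma,\varepsilon)$ with the following property. Let $T$ be a $q$-contraction of a real Hilbert space with fixed point $p$, and let $\{x_n\}$ be generated by (1.4) from any $x_0$ and any answers satisfying (1.3). Then*

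$$\|x_n-p\|\le M\rho^n\|x_0-p\|,\qquad n\ge0.$$

*Proof.* Put $r=x_0-p$, $Y_n=\rho^{-n}(x_n-p)$ and $Z_n=\rho^{-n}(z_n-p)$. Since $\sum_kc_k=1$, the scheme (1.4) becomes

$$Y_n=\sum_{k=1}^n\chi_kZ_{n-k}+\Lambda_nr,\qquad\Lambda_n=\sum_{k>n}\chi_k\rho^{k-n}.\tag{3.4}$$

The numbers $\Lambda_n$ decay geometrically, so $\Lambda(\zeta)=\sum_{n\ge0}\Lambda_n\zeta^n$ is smooth on $\mathbb T$. Fix $N\ge0$ and let $Y_N^*=\max_{n\le N}\|Y_n\|$. We proceed in three steps.

Step 1. We continue the first $N$ iterations to square summable sequences.

Let $\mathcal A$ be the closed affine subspace of $\ell^2(H)$ consisting of the sequences which begin with $Y_0,\dots,Y_N$. Let $Y'$ minimize $\mathcal Q$ on $\mathcal A$. Then

$$\ell_0Y'_n=\sum_{k\ne0}|\ell_k|Y'_{n-k},\qquad n>N.$$

Since $\sum_{k\ne0}|\ell_k|=\ell_0-L(1)<\ell_0$, it follows that $\sup_n\|Y'_n\|=Y_N^*$.

Let $E_n=\rho^{-n}(z_n-Tx_n)$ for $0\le n<N$, and $E_n=0$ otherwise. Define elements of $\ell^2(H)$ by

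$$U=\mathcal TY'+E,\qquad W_n=\sum_{k=1}^n\chi_kU_{n-k}+\Lambda_nr,\qquad V=W-U.$$

Then $U_n=Z_n$ for $n<N$, and so $W\in\mathcal A$ by (3.4). Consequently

$$V_n=\rho^{-n}(x_n-z_n)\quad(n<N),\qquad V_N=\rho^{-N}(x_N-Tx_N).$$

Using (2.1) and $q\le l$, we get

$$\sup_n\|U_n\|\le lY_N^*,\qquad\|V_N\|\ge(1-q)\|Y_N\|.\tag{3.5}$$

Step 2. We have

$$\sigma^2\|V_N\|^2\le\int\Big\{(q^2L+\varepsilon^2)\|\widehat W\|^2+\sigma^2\|\widehat V\|^2-b\|\widehat U\|^2\Big\}.\tag{3.6}$$

Indeed, Lemma 3.2 and the minimality of $Y'$ give $\mathcal Q(\mathcal TY')\le q^2\mathcal Q(W)$. Summing (1.3) with weights $\rho^{-2n}$ over $n<N$ gives

$$\|E\|^2\le\sigma^2\big(\|V\|^2-\|V_N\|^2\big)+\varepsilon^2\|W\|^2.$$

Since $a+b=1$, any two vectors satisfy $b\|\xi+\xi'\|^2\le L\|\xi\|^2+\|\xi'\|^2$. Hence

$$\int b\|\widehat U\|^2\le\mathcal Q(\mathcal TY')+\|E\|^2.$$

These three inequalities yield (3.6).

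Step 3. The sequence $\{Y_n\}$ is bounded.

Substitute $\widehat W=\chi\widehat U+\Lambda r$ and $\widehat V=(\chi-1)\widehat U+\Lambda r$ in (3.6). By (2.2), the coefficient of $\|\widehat U\|^2$ is

$$La^2+b^2-b=b(a+b-1)=0.$$

Thus the right side of (3.6) equals

$$2\operatorname{Re}\int\Phi\,\langle\widehat U,r\rangle+M_0\|r\|^2,$$

where

$$\Phi=\big\{(q^2L+\varepsilon^2)\chi+\sigma^2(\chi-1)\big\}\overline\Lambda,\qquad M_0=\int(q^2L+\varepsilon^2+\sigma^2)|\Lambda|^2.$$

The function $\Phi$ is smooth, so the sum $M_1$ of the absolute values of its Fourier coefficients is finite. By (3.5) and $\|r\|=\|Y_0\|\le Y_N^*$,

$$\|Y_N\|^2\le M\|r\|Y_N^*,\qquad M=\frac{2lM_1+M_0}{\sigma^2(1-q)^2}.$$

This holds for every $N$, and $Y_N^*$ is nondecreasing. Therefore $(Y_N^*)^2\le M\|r\|Y_N^*$, that is, $Y_N^*\le M\|r\|$. □

## 4. Optimality and the value of the rate

**Theorem 4.1.** *Assume (1.2) and let $H$ be infinite-dimensional. For every deterministic method, every $x_0\in H$ and every $N$, there are an affine $q$-contraction $T$ with fixed point $p$ and an affine mapping $S$ such that $\|x_0-p\|=1$, the point $z=Sx$ satisfies (1.3) for all $x$, and the method with answers $z_n=Sx_n$ gives*

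$$\|x_N-p\|\ge\rho^N.$$

*Proof.* After a translation we may assume that $x_0=0$.

Step 1. A linear model.

Let $\nu$ be the harmonic measure on $\mathbb T$ at the point $\rho$. Regard $\mathcal H=L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $e$ be the constant function $1$. Let $S_0$ and $T_0$ be the operators of multiplication by $1/\chi$ and $a/\chi$, respectively. Then $\|T_0\|=q$. Since

$$|(1-a)/\chi|^2=b^2/|\chi|^2=\sigma^2|1/\chi-1|^2+\varepsilon^2,$$

we have

$$\|(S_0-T_0)f\|^2=\sigma^2\|(S_0-I)f\|^2+\varepsilon^2\|f\|^2,\qquad f\in\mathcal H.\tag{4.1}$$

Let $\mathcal K_n$ be the set of vectors $e-Q(S_0)e$, where $Q$ is a real polynomial of degree at most $n$ with $Q(1)=1$. These are increasing finite-dimensional subspaces, $\mathcal K_0=\{0\}$, and

$$y\in\mathcal K_n\ \Longrightarrow\ e+S_0(y-e)\in\mathcal K_{n+1}.\tag{4.2}$$

For such a polynomial $Q$, the function $\zeta^nQ(1/\chi(\zeta))$ is holomorphic on the closed disc and equals $\rho^n$ at $\rho$. The Poisson formula and the Cauchy–Schwarz inequality give

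$$\|y-e\|\ge\rho^n,\qquad y\in\mathcal K_n.\tag{4.3}$$

Step 2. Transfer to $H$.

For a linear isometry $\Pi:\mathcal H\to H$, put $p=\Pi e$ and

$$Tx=p+\Pi T_0\Pi^*(x-p),\qquad Sx=p+\Pi S_0\Pi^*(x-p).$$

Then $T$ is a $q$-contraction with fixed point $p$, and $\|p\|=1$. For $f=\Pi^*(x-p)$ we have $\Pi^*(Sx-x)=(S_0-I)f$. So (4.1) implies (1.3) for $z=Sx$.

Step 3. The choice of $\Pi$.

Suppose that $\Pi$ has been defined on $\mathcal K_n$ and that the method has produced $x_0,\dots,x_n$. Let $y_n=(\Pi|_{\mathcal K_n})^*x_n\in\mathcal K_n$. If $n<N$, extend $\Pi$ isometrically by mapping $\mathcal K_{n+1}\ominus\mathcal K_n$ into the orthogonal complement of $\Pi\mathcal K_n\cup\{x_0,\dots,x_n\}$. Give the answer

$$z_n=\Pi\big(e+S_0(y_n-e)\big),$$

which is defined by (4.2). This determines $x_{n+1}$. If $n=N$, extend $\Pi$ in the same way to all of $\mathcal K_N^\perp$. This is possible because $\mathcal H$ is separable and $H$ is infinite-dimensional.

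By construction, $x_n\perp\Pi(\mathcal K_n^\perp)$, so $\Pi^*x_n=y_n$ for $n\le N$. Hence $z_n=Sx_n$ for $n<N$, and (4.3) gives $\|x_N-p\|\ge\|y_N-e\|\ge\rho^N$. □

Let $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$ be the complete elliptic integral of the first kind.

**Proposition 4.2.** *Let $q,\sigma\in(0,1)$ and $\varepsilon=0$. Then $\rho(q,\sigma)=\rho(\sigma,q)$, and $\rho$ is determined by*

$$\frac{\mathbf K(\sqrt{1-\rho^2})}{\mathbf K(\rho)}=\frac{2I_1}{I_0},\qquad I_0=\int_0^1\frac{ds}{\sqrt{|R(s)|}},\qquad I_1=\int_1^{\frac{1+\sigma}{q+\sigma}}\frac{ds}{\sqrt{R(s)}},$$

*where $R(s)=s(s-1)\big(1-\sigma^2+(\sigma^2-q^2)s\big)$.*

*Proof.* The mapping $s\mapsto1-s$ exchanges the ovals for $(q,\sigma)$ and $(\sigma,q)$, and it exchanges $0$ and $1$. The pseudo-hyperbolic distance is symmetric and conformally invariant, so the first assertion follows.

We use the notation of Lemma 3.1. Now $s_0=1$, $sP(s)=\sigma^2R(s)$ and $s_+=(1+\sigma)/(q+\sigma)$. Consider the differential $\omega=\sigma\,ds/(s\Gamma(s))$ on the ring $D\setminus[0,1]$. By (3.3), it is purely imaginary along the slit, and its period is $\pm2iI_0$.

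It is also purely imaginary along $\partial D$. Indeed, for $s=re^{i\phi}\in\partial D$, equation (3.2) reads

$$2\sigma^2\cos\phi=\kappa r+2q-(1-\sigma^2)/r.\tag{4.4}$$

Hence

$$\Gamma(s)=\frac{h(s)}r-q=\frac12\Big(\kappa r+\frac{1-\sigma^2}r\Big)+i\sigma^2\sin\phi,$$

and differentiating (4.4) gives $\operatorname{Re}\big\{\overline{\Gamma(s)}\,(dr/r+i\,d\phi)\big\}=0$.

Thus $\operatorname{Re}\int_1^s\omega$ is a harmonic function on the ring. It equals $0$ on the slit and $I_1$ on $\partial D$, and its conjugate has period $2I_0$ in absolute value. So the ring is conformally equivalent to an annulus whose radii have ratio $\exp(\pi I_1/I_0)$.

On the other hand, $\chi^{-1}$ maps the ring onto the unit disc minus $[0,\rho]$. For this Grötzsch ring the logarithm of the ratio is $\frac\pi2\mathbf K(\sqrt{1-\rho^2})/\mathbf K(\rho)$, a strictly decreasing function of $\rho$ [7, Chapter II]. Comparing the two values gives the formula. □

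**Remark 4.3.** For $q=\sigma$ and $\varepsilon=0$, the oval is an ellipse with foci $0$ and $1$, and $2I_1/I_0=\frac2\pi\operatorname{arccosh}(1/q)$. For instance, $q=\sigma=1/\sqrt2$ gives $\rho\approx0.971$. In the limiting case $\sigma=0$, the oval is a disc and (1.4) is Picard's iteration.

**Remark 4.4.** The condition $\varepsilon<1-q$ is necessary. Otherwise $z=x$ satisfies (1.3) for $Tx=p+q(x-p)$ and every $p$, so the answers need carry no information.

Theorems 3.3 and 4.1 with $\varepsilon=0$ also settle the error model $\|z-Tx\|\le\sigma\|x-Tx\|$, with the same $\rho$. For $v=x-z$ and $g=x-Tx$ we have

$$\|v-(1-\sigma^2)g\|^2-\sigma^2\|v\|^2=(1-\sigma^2)\big(\|v-g\|^2-\sigma^2\|g\|^2\big).$$

So $z$ is admissible in this model exactly when $x-v/(1-\sigma^2)$ satisfies (1.3) with $\varepsilon=0$.

**Example 4.5.** Suppose that $q^2+\sigma^2\ge1$. In $H=\mathbb C$, let $y=\sigma/q$ and $z=(1-iy)x$, and let $\Theta x=z/\sqrt{1+y^2}$, a rotation. For $q\le q'\le1$,

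$$|z-q'\Theta x|\le\big(\sqrt{1+y^2}-q\big)|x|\le\sigma y|x|=\sigma|z-x|.$$

However, $|(1-\beta)x+\beta z|\ge|x|$ for every real $\beta$. So no relaxed Picard iteration for $q\Theta$ with these answers approaches the fixed point $0$ from $x_0\neq0$.

Now take $T=\Theta$ and $F=I$ in (1.1), so that $T_\lambda=(1-\lambda)\Theta$. The same answers defeat the hybrid steepest-descent method, with any relaxations and any $\lambda_n\le1-q$. Such a $q<1$ exists for every $\sigma\in(0,1)$.

## 5. Some results in Banach spaces

In this section $X$ is a real uniformly smooth Banach space.

**Theorem 5.1.** *Let $0\le\sigma<1$ and $R,\delta>0$. There are an integer $N$ and a deterministic method with the following property. Let $T:X\to X$ be nonexpansive with a fixed point $p$ such that $\|x_0-p\|\le R$, and suppose that every answer satisfies*

$$\|z-Tx\|\le\sigma\|z-x\|.\tag{5.1}$$

*Then $\|z-x\|\le\delta$ for at least one of the first $N$ evaluations.*

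*Proof.* After a dilation, which changes $R$, we may assume that $(1-\sigma)\delta=1$. Put $g=I-T$ and $\varphi=\frac12\|\cdot\|^2$, and let $B$ be as in Lemma 2.2. By uniform smoothness there is an integer $n\ge2R$ such that, with $\eta=1/(8n)$,

$$\varphi(w+d)\le\varphi(w)+\langle d,Jw\rangle+\eta,\qquad\|w\|\le B,\quad\|d\|\le R/n.\tag{5.2}$$

Let $m$ correspond to $\eta$ in Lemma 2.2.

Step 1. The method.

We define recursively procedures $\mathcal P_k(x)$, each of which returns an element of $X^*$ of norm at most $1/2$.

- $\mathcal P_0(x)$ obtains an answer $z$ at $x$. It returns $J(x-z)/(2\|x-z\|)$, or $0$ if $z=x$.
- $\mathcal P_{k+1}(x)$ does the following for $i=1,\dots,m$. It chooses $w_i$ from $G_1,\dots,G_{i-1}$ by Lemma 2.2, computes $f_i=\mathcal P_k(x-w_i)$, and puts $G_i=f_i-Jw_i$. It then returns $\frac1m\sum_if_i$.

The method is $\mathcal P_n(x_0)$, and it makes $N=m^n$ evaluations. Suppose that $\|z-x\|>\delta$ for all of them. Put $d=(p-x_0)/n$, so that $\|d\|\le R/n\le1/2$.

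Step 2. Whenever a call $\mathcal P_k(x)$ made by the method returns $f$,

$$\langle g(x+kd),f\rangle\ge\tfrac12\|f\|^2+\tfrac38-2k\eta.\tag{5.3}$$

For $k=0$ we have $\|f\|=1/2$, and (5.1) gives $\langle g(x),f\rangle\ge\frac12(1-\sigma)\|x-z\|>\frac12$. This is (5.3).

Assume (5.3) for $k$, and consider a call $\mathcal P_{k+1}(x)$ which returns $f$. Put $y=x+(k+1)d$ and $y_i=x-w_i+kd$. Since $y-y_i=w_i+d$ and $T$ is nonexpansive,

$$\langle Ty-Ty_i,f_i\rangle\le\varphi(w_i+d)+\tfrac12\|f_i\|^2.$$

By the induction hypothesis and (5.2),

$$\begin{aligned}\langle g(y),f_i\rangle&=\langle g(y_i),f_i\rangle+\langle w_i+d,f_i\rangle-\langle Ty-Ty_i,f_i\rangle\\&\ge\tfrac38-2k\eta+\langle w_i+d,f_i\rangle-\varphi(w_i+d)\\&\ge\tfrac38-(2k+1)\eta+\langle w_i+d,G_i\rangle+\varphi(w_i).\end{aligned}\tag{5.4}$$

Choose $u\in X$ with $Ju=f$. Then $\|u-d\|\le1$, so Lemma 2.2 gives

$$\frac1m\sum_i\langle w_i+d,G_i\rangle\ge\frac1m\sum_i\langle u,G_i\rangle-\eta=\|f\|^2-\frac1m\sum_i\langle u,Jw_i\rangle-\eta.$$

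Moreover, $\langle u,Jw_i\rangle\le\frac12\|f\|^2+\varphi(w_i)$. Averaging (5.4) over $i$, we obtain (5.3) for $k+1$.

Step 3. Apply (5.3) to $\mathcal P_n(x_0)$. Since $g(x_0+nd)=g(p)=0$, we get $0\ge\frac38-\frac14$, a contradiction. □

We now return to $VI^*(F,C)$ and assume that $I-F$ is a contraction. Then $F$ is strongly accretive, so there is at most one solution. The assumption holds for the operators of [1, 12]: if $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$, then $I-F$ has Lipschitz constant at most $\sqrt{(1-\delta)/\lambda}<1$.

**Theorem 5.2.** *Let $X$ be uniformly smooth, $T:X\to X$ nonexpansive with $C=Fix(T)\ne\emptyset$, and $I-F$ a $(1-\tau)$-contraction, $0<\tau\le1$. Let $0\le\sigma<1$, $\{\lambda_k\}\subset(0,1)$ and $\{\varepsilon_k\}\subset[0,\infty)$ satisfy the following conditions:*

$(C1)$ $\lambda_k\to0$ *and* $\varepsilon_k\to0$;

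$(C2)$ *at stage $k$, every answer $z$ at a point $x$ satisfies*

$$\|z-T_{\lambda_k}x\|\le\sigma\|z-x\|+\varepsilon_k\lambda_k(1+\|x\|).$$

*Fix $x_0\in X$. At stage $k\ge1$, run the method of Theorem 5.1 from $x_0$ with tolerance $\sigma'=(1+\sigma)/2$, $R=k$ and $\delta=\lambda_k^2$. Let $u_k$ be a point evaluated at this stage for which $\|z-x\|/(1+\|x\|)$ is least. Then $\{u_k\}$ converges strongly to the unique solution $x^*$ of $VI^*(F,C)$.*

*Proof.* The mapping $T_{\lambda_k}=\lambda_k(I-F)T+(1-\lambda_k)T$ is a $(1-\lambda_k\tau)$-contraction. Let $p_k$ be its fixed point. By Lemma 2.1 with $f=(I-F)T$, we have $p_k\to x^*$. In particular, $\|p_k-x_0\|\le k$ for large $k$.

Fix such a $k$. If all answers at stage $k$ satisfy (5.1) for $T_{\lambda_k}$ with tolerance $\sigma'$, then one of them has $\|z-x\|\le\lambda_k^2$ by Theorem 5.1. Otherwise, by (C2), one of them has

$$(\sigma'-\sigma)\|z-x\|\le\varepsilon_k\lambda_k(1+\|x\|).$$

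In both cases the selected answer $z$ at $u_k$ satisfies $\|z-u_k\|\le\eta_k\lambda_k(1+\|u_k\|)$, where $\eta_k=\lambda_k+\varepsilon_k/(\sigma'-\sigma)\to0$. Using (C2) again,

$$\tau\lambda_k\|u_k-p_k\|\le\|u_k-T_{\lambda_k}u_k\|\le(2\eta_k+\varepsilon_k)\lambda_k\big(1+\|p_k\|+\|u_k-p_k\|\big).$$

Hence $\|u_k-p_k\|\to0$, and so $u_k\to x^*$. □

**Remark 5.3.** The method does not use the numbers $\varepsilon_k$. The last term in (C2) covers the replacement of $Tx$ by $\alpha_kTx+(1-\alpha_k)y$ with $(1-\alpha_k)/\lambda_k\to0$, where $y$ is a sequential or functional error as in [12]. Example 4.5 shows that the relaxed iteration of (1.1) cannot absorb the term $\sigma\|z-x\|$.

## 6. Application in minimization

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, let $A\neq0$ be a bounded linear operator on $H$, and let $y\in H$. Suppose that the set $\Sigma$ of minimizers of $\|Ax-y\|^2$ over $K$ is nonempty. For $0<\gamma<2\|A\|^{-2}$, the mapping

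$$Tx=P_K\big(x-\gamma A^*(Ax-y)\big)$$

is nonexpansive and $Fix(T)=\Sigma$ (see [18]).

Let $\theta:H\to\mathbb R$ be differentiable, with $\theta'$ $r$-strongly monotone and $\mu$-Lipschitzian. As in [12, 18], we seek the minimizer $\tilde x$ of $\theta$ over $\Sigma$. It is the solution of $VI^*(F,\Sigma)$ for $F=(r/\mu^2)\theta'$, and $I-F$ is a $(1-\tau)$-contraction with $\tau=1-\sqrt{1-r^2/\mu^2}$. In this setting the stages can be carried out by the linearly convergent scheme (1.4).

**Theorem 6.1.** *Let $T$, $F$ and $\tau$ be as above, let $0<\sigma<1$, and let $\{\lambda_k\}\subset(0,1)$ tend to $0$. Suppose that every answer at stage $k$ satisfies $\|z-T_{\lambda_k}x\|\le\sigma\|z-x\|$. Let $u_0\in H$. At stage $k\ge1$, run (1.4) from $u_{k-1}$ with $q=1-\lambda_k\tau$ and $\varepsilon=0$, and let $u_k$ be the first iterate $x_n$ for which $\|z_n-x_n\|\le\lambda_k^2$. Then every stage terminates, and $\{u_k\}$ converges strongly to $\tilde x$.*

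*Proof.* Let $p_k$ be the fixed point of $T_{\lambda_k}$. By Theorem 3.3 and (2.1), the iterates and answers at stage $k$ converge to $p_k$, so the stage terminates. Moreover,

$$\tau\lambda_k\|u_k-p_k\|\le\|u_k-T_{\lambda_k}u_k\|\le2\lambda_k^2.$$

Since $p_k\to\tilde x$ by Lemma 2.1, the result follows. □

## References

[1] L. C. Ceng, Q. H. Ansari and J. C. Yao, Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces, *Numer. Funct. Anal. Optim.* **29** (2008), 987–1033.

[2] M. Eiermann and W. Niethammer, On the construction of semiiterative methods, *SIAM J. Numer. Anal.* **20** (1983), 1153–1160.

[3] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.* **13** (1972), 281–288.

[4] J. García-Falset, E. Llorens-Fuster and S. Prus, The fixed point property for mappings admitting a center, *Nonlinear Anal.* **66** (2007), 1257–1274.

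[5] P. P. Khargonekar and A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, *IEEE Trans. Automat. Control* **30** (1985), 1005–1013.

[6] N. Kornilov, M. Alkousa, E. Gorbunov, F. Stonyakin, P. Dvurechensky and A. Gasnikov, Intermediate gradient methods with relative inexactness, arXiv:2310.00506.

[7] O. Lehto and K. I. Virtanen, Quasiconformal Mappings in the Plane, 2nd ed., Springer, New York, 1973.

[8] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* **26** (2016), 57–95.

[9] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992), 153–175.

[10] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.

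[11] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976), 877–898.

[12] Sh. Saeidi and H. Haydari, Hybrid steepest-descent method with sequential and functional errors in Banach space, *Bull. Iranian Math. Soc.* **39** (2013), no. 4, 599–617.

[13] M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.* **6** (1999), 59–70.

[14] N. Srebro, K. Sridharan and A. Tewari, On the universality of online mirror descent, Advances in Neural Information Processing Systems 24, 2011.

[15] A. Vasin and A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643.

[16] P. Vernimmen and F. Glineur, Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions, arXiv:2506.17145.

[17] H. K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.* **298** (2004), 279–291.

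[18] H. K. Xu and T. H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, *J. Optim. Theory Appl.* **119** (2003), 185–201.

[19] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, 473–504, Stud. Comput. Math., 8, North-Holland, Amsterdam, 2001.

[20] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* **6** (1968), 89–108.
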